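\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}
\title{The Exact Sample Growth Condition for Nested Subsampled
Nonmonotone Spectral Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bellavia, Krklec Jerinki\'c and Malaspina proved that subsampled
nonmonotone spectral gradient methods drive the gradient to zero if the errors
in the function values are summable and the gradient errors vanish. For errors
of the usual statistical size, the sample sizes must then satisfy
$\sum_kN_k^{-1/2}<\infty$. We show that for nested samples the exact
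requirement is $\sum_k1/(k\sqrt{N_k\log k})<\infty$. Under this condition the
gradient tends to zero almost surely on a class of smooth nonconvex problems,
whether or not the iterates are bounded. For every schedule $N_k\to\infty$ that
violates it, the method fails on a problem of the same class in two variables.
We also give a complexity bound that is independent of the schedule and of the
number of terms in the sum, and show that independent samples can fail even
under polynomial growth.
\end{abstract}

\section{Introduction}
We study first-order methods for minimizing a mean of smooth, possibly
nonconvex functions,
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),\qquad f(x)=\E\,\varphi(x,\xi).
\end{equation}
If $\xi$ is uniform on $\{1,\dots,N\}$, this is the finite sum problem of
machine learning. A general distribution models an unlimited supply of data.
In both cases one saves work by replacing $f$, at iteration $k$, with an average
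over $N_k$ samples. The question is how fast $N_k$ has to grow.

Bellavia, Krklec Jerinki\'c and Malaspina \cite{BKM} combined subsampling with
the spectral steplength of \cite{BB} and the nonmonotone line search of
\cite{LF}. Their main result \cite[Theorem 3.1]{BKM} gives $\nabla f(x_k)\to0$
if the function errors $\nu_k$ are summable and the gradient errors $\eta_k$
vanish. It needs neither convexity nor bounded iterates, and its proof does not
use the finiteness of $N$. However, $\nu_k$ is typically of order $N_k^{-1/2}$,
so with unlimited data even $N_k=k^2$ is too slow. They observed numerically
that nested samples outperform non-nested ones, and left the unbounded sample
case open.

In this paper we determine the exact growth condition for nested samples:
\begin{equation}\label{growth}
\sum_{k\geq2}\frac1{k\sqrt{N_k\log k}}<+\infty.
\end{equation}
Let $n\geq2$, let $N_k\to\infty$ be nondecreasing, and let the step be computed
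by backtracking. Theorems \ref{thm:main} and \ref{thm:sharp} show that
\emph{$\nabla f(x_k)\to0$ almost surely on every problem satisfying Assumptions
A1--A2 below if and only if \eqref{growth} holds}. For instance,
$N_k\sim\log k\,(\log\log k)^a$ guarantees convergence exactly when $a>2$.
In place of the hypotheses of \cite{BKM} on the errors along the run, we use
assumptions on the data and an upper bound on the steplength. The assumptions
cover smooth bounded losses and the logistic problems tested in \cite{BKM},
and the bound is automatic for backtracking. For finite sums, whose schedules
are eventually constant, the gain is quantitative: Theorem \ref{thm:compl}
replaces $\sum_k\nu_k$ in the complexity bound \cite[Theorem 3.2]{BKM} by a
quantity independent of $N$ and of the schedule.

The closest result is due to Atenas, Jofr\'e, P\'erez-Aros and
Torregrosa-Bel\'en \cite[Theorem 3.5]{AJPT}. For a proximal line search method
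with nested samples, in a more general nonsmooth setting, they prove that
accumulation points of \emph{bounded} runs are stationary for every
nondecreasing unbounded schedule. The idea of following the sampled objective,
so that each error is weighted by the fraction of new samples, is already
present in the work of Mairal et al.\ \cite{MBPS,Mairal} on compact domains,
and we borrow it in Lemma \ref{lem:energy}. Wardi \cite{Wardi} also allows
arbitrary growth, and obtains stationarity outside a set of iterations of
density zero. For independent samples, the estimate of Wang, Shanbhag and Xie
\cite[Lemma 3]{WSX} needs no bounded iterates and leads to the condition
$\sum_k1/N_k<\infty$. Other stochastic spectral methods rely on diminishing
steps \cite{SLiSeS} or on additional sampling \cite{KRT}.

We differ from \cite{AJPT,MBPS,Mairal} in that, as in \cite{BKM}, the iterates
may be unbounded. This happens, for example, when the infimum is not attained,
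and it changes the answer. An unbounded run can search for regions where the
current sample is misleading, so arbitrary growth no longer suffices. Conditions
such as $N_k/\log k\to\infty$, familiar from the consistency of variable sample
estimates \cite{HdM}, do not suffice either. To our knowledge, both the
sufficiency and the necessity of \eqref{growth} are new.

Section 2 presents the method and the assumptions. Section 3 contains the
convergence and complexity results. Section 4 proves that \eqref{growth} is
necessary and compares nested with independent samples.

\section{The Method}
We consider two models. In the \emph{unbounded sample} model,
$\xi_1,\xi_2,\dots$ are independent copies of $\xi$. In the \emph{finite sum}
model, $\xi_1,\dots,\xi_N$ is a uniformly random ordering of $\{1,\dots,N\}$,
which gives the nested subsampling of \cite{BKM}. A \emph{schedule} is a
deterministic nondecreasing sequence of positive integers $\{N_k\}_{k\geq0}$,
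with $N_k\leq N$ in the second model. We write
\[
F_m(x)=\frac1m\sum_{j=1}^m\varphi(x,\xi_j),\qquad g_k=\nabla F_{N_k}(x_k),
\qquad \F_k=\sigma(\xi_1,\dots,\xi_{N_k}).
\]
The function $\varphi$ is measurable, and its sections $\varphi(\cdot,\xi)$ are
called \emph{components}. We assume the following throughout.
\begin{itemize}
\item[A1.] Every component is nonnegative and has an $L$-Lipschitz gradient.
\item[A2.] There are $B>0$ and $\gamma\geq0$ such that any two components
$\psi,\tilde\psi$ satisfy
\begin{equation}\label{A2}
|\psi(x)-\tilde\psi(x)|\leq B(1+\gamma\psi(x)),\qquad x\in\R^n.
\end{equation}
\end{itemize}
Uniformly bounded losses, with or without a common regularizer, satisfy A2 with
$\gamma=0$. The functions $\log(1+e^{-ba^tx})+\lambda\|x\|^2$, with $\lambda>0$
and bounded data $(a,b)$, satisfy it with $\gamma=1$. By averaging, A1 and
\eqref{A2} remain valid when components are replaced by $F_m$ or $f$.
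Differentiation under the expectation is justified by
$\|\nabla\psi\|^2\leq2L\psi$, which follows from A1. In particular,
\begin{equation}\label{compare}
1+\gamma f\leq(1+\gamma B)(1+\gamma F_m).
\end{equation}

Fix $x_0\in\R^n$, $0<\smin<1<\smax$, $0<c_1\leq c_2<1$, $\beta\in(0,1)$, and
$\zeta_k\geq0$ with $\bar\zeta=\sum_k\zeta_k<\infty$. The line search conditions
are
\begin{align}
F_{N_k}(x_k+\alpha_kd_k)&\leq F_{N_k}(x_k)+c_1\alpha_kg_k^td_k+\zeta_k,
\label{armijo}\\
\nabla F_{N_k}(x_k+\alpha_kd_k)^td_k&\geq c_2g_k^td_k.\label{wolfe}
\end{align}
A \emph{Wolfe step} is any $\F_k$-measurable $\alpha_k>0$ satisfying both.
A \emph{backtracking step} is the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$
satisfying \eqref{armijo}. We call the steps \emph{capped} if
$\alpha_k\leq\bar\alpha$ for a constant $\bar\alpha$. The two nested variants
of \cite{BKM} use the displacement vectors
\[
y^{(1)}_{k-1}=g_k-\nabla F_{N_k}(x_{k-1}),\qquad y^{(2)}_{k-1}=g_k-g_{k-1}.
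\]

\begin{alg}[Nested spectral method \cite{BKM}, iteration $k$]\label{alg}\
\begin{enumerate}
\item Enlarge the sample to $\xi_1,\dots,\xi_{N_k}$ and compute $g_k$.
\item If $k\geq1$, let $s_{k-1}=x_k-x_{k-1}$, and let $y_{k-1}$ be
$y^{(1)}_{k-1}$ or $y^{(2)}_{k-1}$.
\item Let $\sigma_{k-1}=s_{k-1}^ty_{k-1}/\|s_{k-1}\|^2$ if this quotient is
defined and lies in $[\smin,\smax]$. Otherwise let $\sigma_{k-1}=1$.
\item Let $d_k=-g_k/\sigma_{k-1}$, compute a Wolfe or backtracking step
$\alpha_k$, and let $x_{k+1}=x_k+\alpha_kd_k$.
\end{enumerate}
\end{alg}

Put $t_k=\alpha_k/\sigma_{k-1}$, so that $x_{k+1}=x_k-t_kg_k$. By A1, condition
\eqref{armijo} holds whenever $t_k\leq2(1-c_1)/L$, and \eqref{wolfe} forces
$t_k\geq(1-c_2)/L$ if $g_k\neq0$. Hence both rules give
\begin{equation}\label{descent}
F_{N_k}(x_{k+1})\leq F_{N_k}(x_k)-C\|g_k\|^2+\zeta_k,
\end{equation}
where $C=c_1\min\{1/\smax,\ 2\beta(1-c_1)/L,\ (1-c_2)/L\}$.

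\section{Global Convergence}
The errors used in \cite{BKM} are
\[
\nu_k=\max_{i=k,k+1}|F_{N_k}(x_i)-f(x_i)|,\qquad
\eta_k=\max_{i=k,k+1}\big|\|\nabla F_{N_k}(x_i)\|^2-\|\nabla f(x_i)\|^2\big|.
\]
We also need the fraction of new samples and a relative error,
\[
\rho_k=1-\frac{N_k}{N_{k+1}},\qquad
\hat\nu_k=\frac{|F_{N_k}(x_{k+1})-f(x_{k+1})|}{1+\gamma F_{N_k}(x_{k+1})}
\leq\min\{B,\nu_k\}.
\]
For $r,s\in(0,1]$ we have $1-s\leq-\log s$ and $r(1-s)\leq1-s^r$. Therefore
(compare \cite[Lemma 2.11]{AJPT})
\begin{equation}\label{rho}
\rho_k\leq\log\frac{N_{k+1}}{N_k},\qquad
\rho_kN_k^{-r}\leq\frac{N_k^{-r}-N_{k+1}^{-r}}r.
\end{equation}

Two classical inequalities will be used. Let $X_1,\dots,X_m$ be drawn
independently from one distribution, or without replacement from a finite
population, with values in an interval of length $2a$. Hoeffding
\cite{Hoeffding} proved that, for every $\lambda\in\R$,
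\begin{equation}\label{hoeff}
\E\exp\Big(\lambda\sum_{i=1}^m(X_i-\E X_i)\Big)\leq e^{m\lambda^2a^2/2}.
\end{equation}
So the sample mean deviates from its expectation by more than $as$ with
probability at most $2e^{-ms^2/2}$. Ville's inequality says that a nonnegative
supermartingale starting from $1$ ever reaches $1/\delta$ with probability at
most $\delta$.

In this section $\delta\in(0,1/2)$. The letter $c$ denotes constants depending
only on $L$, $B$, $\gamma$, $f(x_0)$ and the parameters of the algorithm,
including $\bar\alpha$. They do not depend on $n$, $N$, $\delta$ or the
schedule. Statements hold in both models unless otherwise specified.

\begin{lemma}\label{lem:energy}
Let $H_0=f(x_0)+B(1+\gamma f(x_0))+\bar\zeta$. There are random variables
$H_0\leq H_1\leq\cdots$ such that, for all $K\geq0$,
\begin{equation}\label{energy}
1+\gamma F_{N_K}(x_K)\leq e^{\gamma H_K},\qquad
C\sum_{k=0}^K\|g_k\|^2\leq H_Ke^{\gamma H_K}.
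\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $H_K\leq H_0+B\log N_K$ for all $K$;
\item[(ii)] with probability at least $1-\delta$, for all $K$,
\[
H_K\leq H_0+B+B\sqrt{2\log(1/\delta)}+2\sum_{k<K}\rho_k\hat\nu_k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi_k=F_{N_k}(x_k)$, $\phi_k^+=F_{N_k}(x_{k+1})$ and
\[
\Psi(s)=\int_0^s\frac{dr}{1+\gamma r},\qquad
\Delta_k=\frac{\phi_{k+1}-\phi_k^+}{1+\gamma\phi_k^+},\qquad
H_K=H_0+\max_{0\leq l\leq K}\sum_{k<l}\Delta_k.
\]
Concavity of $\Psi$ and \eqref{descent} give
\[
\Psi(\phi_k^+)\leq\Psi(\phi_k)-\frac{C\|g_k\|^2}{1+\gamma\phi_k}+\zeta_k,
\qquad \Psi(\phi_{k+1})\leq\Psi(\phi_k^+)+\Delta_k.
\]
We sum these inequalities and use $\Psi(\phi_0)\leq\phi_0\leq H_0-\bar\zeta$ and
$\Psi(\phi_K^+)\geq0$. This yields $\Psi(\phi_K)\leq H_K$ and
$C\sum_{k\leq K}\|g_k\|^2/(1+\gamma\phi_k)\leq H_K$. Since
$1+\gamma s=e^{\gamma\Psi(s)}$, we obtain \eqref{energy}.

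Because the samples are nested,
\[
\Delta_k=\frac1{N_{k+1}}\sum_{j=N_k+1}^{N_{k+1}}
\frac{\varphi(x_{k+1},\xi_j)-\phi_k^+}{1+\gamma\phi_k^+}.
\]
Each summand lies in $[-B,B]$. Thus $|\Delta_k|\leq B\rho_k$, and (i) follows
from \eqref{rho}.

For (ii), note that $x_{k+1}$ and $\phi_k^+$ are $\F_k$-measurable. Put
\[
X_K=\sum_{k<K}\big(\Delta_k-\E[\Delta_k|\F_k]\big),\qquad
V_K=\sum_{k<K}\frac{N_{k+1}-N_k}{N_{k+1}^2}\leq\frac1{N_0}\leq1.
\]
By \eqref{hoeff}, applied conditionally, $\exp(\lambda X_K-\lambda^2B^2V_K/2)$
is a supermartingale. With $\lambda=\sqrt{2\log(1/\delta)}/B$, Ville's
inequality gives $\sup_KX_K\leq B\sqrt{2\log(1/\delta)}$ with probability at
least $1-\delta$.

It remains to bound the conditional means. In the unbounded sample model,
$|\E[\Delta_k|\F_k]|=\rho_k\hat\nu_k$. In the finite sum model the unused
components have mean $F_{N_k}+\frac N{N-N_k}(f-F_{N_k})$, so
$|\E[\Delta_k|\F_k]|\leq2\rho_k\hat\nu_k$ if $N_k\leq N/2$. The indices with
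$N_k>N/2$ contribute at most $B\log2$ in total, by \eqref{rho}.
\end{proof}

A first consequence is that $\sum_k\nu_k$ can be replaced by the smaller sum
$\sum_k\rho_k\nu_k$ in \cite[Theorem 3.1]{BKM}. No cap on the steps is needed
for this.

\begin{thm}\label{thm:weighted}
For Algorithm \ref{alg}, almost surely on the event where
$\sum_k\rho_k\nu_k<\infty$ and $\eta_k\to0$, we have $\sum_k\|g_k\|^2<\infty$
and $\nabla f(x_k)\to0$.
\end{thm}
\begin{proof}
Since $\delta$ is arbitrary in Lemma \ref{lem:energy}(ii), $\{H_K\}$ is almost
surely bounded on this event. Now use \eqref{energy} and
$\|\nabla f(x_k)\|^2\leq\|g_k\|^2+\eta_k$.
\end{proof}

To remove the hypotheses on the errors we must estimate $F_{N_k}-f$ at points
that depend on the sample, although $F_m$ need not converge uniformly on $\R^n$.
We use the fact that, by Lemma \ref{lem:energy}(i), the iterates escape at most
polynomially fast.

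\begin{lemma}\label{lem:unif}
Suppose that the steps are capped, and let
\[
\omega_k=\sqrt{\frac n{N_k}\log\frac{n+N_k+k}\delta}.
\]
With probability at least $1-\delta$, for all $k$ and all $x$ within distance
$1$ of $x_k$ or $x_{k+1}$,
\[
|F_{N_k}(x)-f(x)|\leq c\,(1+\gamma f(x))\,\omega_k,\qquad
\hat\nu_k\leq c\,\omega_k.
\]
\end{lemma}
\begin{proof}
Translate so that $x_0=0$, and put $e_m=F_m-f$, $w=1+\gamma f$ and
$h_m=(nm)^{-1/2}$. The numbers
\[
\delta_{m,z}=\delta(m+1)^{-2}\prod_{i=1}^n(|z_i|+2)^{-3},
\qquad m\geq1,\ z\in\mathbb Z^n,
\]
sum to less than $\delta$. By \eqref{A2} and Hoeffding's inequality, with
probability at least $1-\delta$,
\[
|e_m(h_mz)|\leq Bw(h_mz)\sqrt{(2/m)\log(2/\delta_{m,z})}
\qquad\text{for all }m,z.
\]
Write an arbitrary $x$ as a convex combination $\sum_z\lambda_zh_mz$ of the
vertices of a grid cube containing it. These vertices satisfy
$\|h_mz-x\|^2\leq1/m$. With $r=n+m+\|x\|\geq2$ they also satisfy
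$\|z\|+2\leq r^3$, whence $\log(2/\delta_{m,z})\leq12n\log(r/\delta)$.
In the Taylor expansions at $x$ the linear terms cancel, so
\[
\Big|e_m(x)-\sum_z\lambda_ze_m(h_mz)\Big|\leq\frac Lm,\qquad
\sum_z\lambda_zw(h_mz)\leq w(x)+\frac{\gamma L}2.
\]
As $w\geq1$, it follows that, for all $m$ and $x$,
\begin{equation}\label{global}
|e_m(x)|\leq c\,w(x)\sqrt{\frac nm\log\frac{n+m+\|x\|}\delta}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{energy} and Lemma \ref{lem:energy}(i),
\[
\sum_{i=0}^k\|x_{i+1}-x_i\|\leq\frac{\bar\alpha}{\smin}
\sqrt{(k+1)H_ke^{\gamma H_k}/C}\leq(n+N_k+k)^c.
\]
Inserting this in \eqref{global} gives the first estimate. The second follows
from \eqref{compare}.
\end{proof}

We can now prove the main convergence result.

\begin{thm}\label{thm:main}
Let $\{x_k\}$ be generated by Algorithm \ref{alg} with capped steps in the
unbounded sample model. If the schedule satisfies \eqref{growth}, then almost
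surely
\[
\sum_{k\geq0}\|g_k\|^2<+\infty\qquad\text{and}\qquad
\lim_{k\to\infty}\|\nabla f(x_k)\|=0.
\]
\end{thm}
\begin{proof}
Let $a_k=N_k^{-1/2}$ and $l_k=\sqrt{\log(k+1)}$. For $k\geq2$ we have
$l_k-l_{k-1}\leq1/(2k\sqrt{\log k})$, so \eqref{growth} gives
$\sum_{k\geq1}a_k(l_k-l_{k-1})<\infty$. In particular $a_k\downarrow0$.
Exchanging the order of summation,
\[
\sum_{k\geq1}l_k(a_k-a_{k+1})=\sum_{k\geq1}a_k(l_k-l_{k-1})<\infty,
\]
and therefore $a_Kl_K\leq\sum_{k\geq K}l_k(a_k-a_{k+1})\to0$.
For fixed $n$ and $\delta$ we have $\omega_k=O(a_kl_k+N_k^{-1/4})$.
Using \eqref{rho} with $r=1/2$ and $r=1/4$, we conclude that
\[
\omega_k\to0,\qquad\sum_k\rho_k\omega_k<\infty.
\]

With probability at least $1-2\delta$, the events of Lemmas
\ref{lem:energy}(ii) and \ref{lem:unif} both occur. Then $\{H_K\}$ is bounded.
By \eqref{energy} and \eqref{compare}, $\sum_k\|g_k\|^2<\infty$ and
$\{\gamma f(x_k)\}$ is bounded. If $\|x-x_k\|\leq1$, then
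\[
f(x)\leq f(x_k)+\sqrt{2Lf(x_k)}+L/2\leq2f(x_k)+L.
\]
Hence $|F_{N_k}-f|\leq\Gamma\omega_k$ on the unit ball around $x_k$, with
$\Gamma$ independent of $k$. For $k$ so large that $\omega_k\leq1$, compare the
values of $F_{N_k}-f$ at $x_k$ and at distance $\sqrt{\omega_k}$ from $x_k$ in
the direction of its gradient. That gradient is $2L$-Lipschitz, so
\[
\sqrt{\omega_k}\,\|g_k-\nabla f(x_k)\|\leq(2\Gamma+L)\omega_k.
\]
Thus $g_k-\nabla f(x_k)\to0$, and $\nabla f(x_k)\to0$. Since $\delta$ is
arbitrary, the proof is complete.
\end{proof}

In particular, $\min_{k\leq K}\|g_k\|^2=o(1/K)$ almost surely under
\eqref{growth}. The next bound is nonasymptotic and holds for every schedule.
As in \cite[Theorem 3.2]{BKM}, it concerns the sampled gradient.

\begin{thm}\label{thm:compl}
Consider Algorithm \ref{alg} with capped steps and any schedule, and let
\[
Q_K=n\log\frac{n+K+1}\delta,\qquad
\hat H_K=c+B\sqrt{2\log(1/\delta)}+4B\log Q_K.
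\]
For a suitable $c$, with probability at least $1-2\delta$,
\[
\sum_{k=0}^K\|g_k\|^2\leq C^{-1}\hat H_Ke^{\gamma\hat H_K}
\qquad\text{for all }K\geq0.
\]
In particular, if $\gamma=0$ and $\delta$ is fixed, then with this probability
an iterate with $\|g_k\|\leq\varepsilon$, where $0<\varepsilon\leq1/16$, is
found within
\[
O\big(\varepsilon^{-2}(\log n+\log\log\varepsilon^{-1})\big)
\]
iterations, uniformly in $N$ and in the schedule.
\end{thm}
\begin{proof}
We work on the events of Lemmas \ref{lem:energy}(ii) and \ref{lem:unif}.
For $k\leq K$ we have $n+N_k+k\leq(n+K+1)N_k$. Since $Q_K\geq n$,
\[
\omega_k^2\leq Q_K(1+\log N_k)/N_k\leq2Q_KN_k^{-1/2}.
\]
We use $\hat\nu_k\leq B$ when $N_k\leq Q_K^2$, and $\hat\nu_k\leq c\,\omega_k$
otherwise. By \eqref{rho} and $\rho_k\leq1$,
\[
\sum_{k<K}\rho_k\hat\nu_k\leq B(1+2\log Q_K)+c\sqrt{2Q_K}\cdot4Q_K^{-1/2}.
\]
Hence $H_K\leq\hat H_K$, and \eqref{energy} gives the first claim. The second
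follows on dividing by $K+1$.
\end{proof}

For comparison, the bound in \cite{BKM} contains $\varepsilon^{-2}\sum_k\nu_k$.
With $N_k=\min\{k+1,N\}$ and errors of the usual size, this is of order
$\varepsilon^{-2}\sqrt N$.

\section{Sharpness Results}
In this section we use the unbounded sample model and backtracking steps. The
parameters of the algorithm are arbitrary but fixed.

\subsection{Influence of the Sample Growth}
We first extract a sequence of well separated scales from a schedule that
violates \eqref{growth}.

\begin{lemma}\label{lem:scales}
Suppose that $N_k\to\infty$ and \eqref{growth} fails, and let $\Lambda\geq4$.
There are integers $2\leq K_1<K_2<\cdots$ such that, with $M_j=N_{K_j}$ and
$q_j=\min\{M_j,\log K_j\}$:
\begin{enumerate}
\item[(a)] $K_{j+1}\geq K_j^4$, and $N_k\geq\Lambda M_j$ for all
$k\geq K_{j+1}^{1/4}$;
\item[(b)] $M_j\leq q_j^2$ for all $j$, and $\sum_j\sqrt{q_j/M_j}=\infty$.
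\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa_i=2^{4^i}$ and $a_i=2^i/\sqrt{N_{\kappa_i}}$. By comparison with an
integral, the terms of \eqref{growth} with $\kappa_i<k\leq\kappa_{i+1}$ sum to
at most $2a_i$. So $\sum_ia_i=\infty$.

Group the indices $i$ according to the value of
$\lfloor\log_\Lambda N_{\kappa_i}\rfloor$. Each group is a finite interval, and
the sum of $a_i$ over it is at most $2\sqrt\Lambda$ times its last term. Keep
only the last index of every third group, choosing the residue modulo $3$ so
that the series still diverges. If $i<i'$ are both kept, then $i'-1$ lies at
least two groups after $i$. Hence
$N_{\kappa_{i'-1}}\geq\Lambda N_{\kappa_i}$. Since
$\kappa_{i'-1}=\kappa_{i'}^{1/4}$, the retained $\kappa_i$, renamed $K_j$,
satisfy (a) and $\sum_j\sqrt{\log K_j/M_j}=\infty$.

The terms with $\log K_j<\sqrt{M_j}$ contribute at most
$\sum_jM_j^{-1/4}<\infty$, and we discard them. This preserves (a) and gives
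$M_j\leq q_j^2$. Truncating the remaining terms at $1$ preserves divergence,
which proves (b).
\end{proof}

\begin{thm}\label{thm:sharp}
Suppose that $N_k\to\infty$ and \eqref{growth} fails. Let $n\geq2$ and
$\delta\in(0,1)$. There are a problem satisfying A1--A2 with $\gamma=0$, a point
$x_0$ and $\mu>0$ such that, for either displacement vector, Algorithm
\ref{alg} satisfies with probability at least $1-\delta$
\[
\|\nabla f(x_k)\|=\|g_k\|\geq\mu\qquad\text{for infinitely many }k.
\]
\end{thm}

The problem has variables $(u,v)$ and consists of stages placed along the
$v$-axis. In stage $j$, the variable $u$ finds a place where the sample is
biased by about $\sqrt{q_j/M_j}$. This bias lets $v$ climb $f$ while descending
the sampled objective. The accumulated height is then spent on steep descents.
Gaining height near almost critical points is in the spirit of Whitney's
example \cite{Whitney}.

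\begin{proof}
It suffices to take $n=2$. Apply Lemma \ref{lem:scales} with $\Lambda=7200$.
Then $q_{j+1}\geq4q_j$. The number $\mu\in(0,1)$ will be fixed in Step 2 in
terms of the parameters of the algorithm only, and the same holds for the
constants in $O(\cdot)$. After deleting finitely many scales, we may assume that
$q_1$ is as large as needed in terms of these constants and $\delta$. We often
omit the index $j$.

\emph{Step 1: the problem.} At most $M\leq\log^2K$ sample sizes occur up to
iteration $K$. So there is a \emph{window} of iterations $S,\dots,S+T\leq K$
with one sample size $m\leq M$ and with $T\geq K/(2\log^2K)$. Set
\[
\theta=\tfrac1{30}\sqrt{q/M},\qquad p=K^{-3/4},\qquad \ell=K^{1/8},\qquad
R=\lceil e^{q/16}\rceil\leq2K^{1/16}.
\]
Then $R_{j+1}\geq2R_j$ and $\theta>1/M$. We can therefore choose
$\tau\in[2\theta,3\theta)$ at distance at least $1/(2M)$ from the lattice
$m^{-1}\mathbb Z$.

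Let $b(s)=\sin^2(\pi s/2)$ on $[0,2]$ and $b=0$ elsewhere. Its derivative is
bounded by $2$, is $5$-Lipschitz, and vanishes at the integers. Let
$\xi=(Z_i)_{i\geq1}$ consist of independent uniform signs, and define
\[
W_j(u)=\sum_{i=R}^{2R-1}Z_i\,b(u-2i),\qquad
P_j(u)=\int_0^u\big(W_j(s)-\tau\chi_j(s)\big)\,ds,
\]
where $\chi_j(s)=\max\{0,1-\operatorname{dist}(s,[0,4R])\}$. The function $W_j$
is supported in $[2R,4R]$, and $|W_j|\leq1$, $|P_j|\leq3R$.

Stage $j$ occupies the interval $[A_j,A_{j+1})$ of the $v$-axis, where
\[
A_1=0,\qquad D_j=A_j+\mu p(S+T/2),\qquad E_j=D_j+2\ell,\qquad A_{j+1}=E_j+3.
\]
Let $\bar p$ be the continuous function that equals $p_1$ for $v\leq0$, equals
$p_j$ on $[A_j,E_j+2]$, and is affine on $[E_j+2,A_{j+1}]$. Then
$\int_0^\infty\bar p\leq\sum_jp_j(p_jK_j+2\ell_j+3)<\infty$. Define $h$ by
$h(0)=0$ and
\[
h'(v)=\begin{cases}
\theta_j\,b'(v-E_j),&v\in[E_j,E_j+1],\\
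\frac12\theta_j\,b'(v-E_j),&v\in[E_j+1,E_j+2],\\
-\iota_j\,b'(v-E_j-2),&v\in[E_j+2,E_j+3],
\end{cases}
\]
with $h'=0$ elsewhere. Here $\iota_j=1$ if $h(E_j+2)\geq1$, and $\iota_j=0$
otherwise. We have $h(A_{j+1})=h(A_j)+\theta_j/2-\iota_j$ and $0\leq h\leq2$.
Since $\sum_j\theta_j=\infty$, infinitely many $\iota_j$ equal $1$. Finally, let
\[
G(u,v,\xi)=h(v)-\int_0^v\bar p+\sum_j\Big[p_j\,b\Big(\frac{v-D_j}{\ell_j}\Big)
P_j(u)-b(v-E_j)W_j(u)\Big].
\]
The products in the sum are supported in strips with disjoint interiors, and
$p_j|P_j|\leq1$. Hence $G\geq-G_0$ for a deterministic $G_0$. Also, $\nabla G$
is bounded by $L_0$ and is $L_0$-Lipschitz, for an absolute constant $L_0\geq5$.
We take $\varphi=\mu(G+G_0)$ and $x_0=(0,0)$. Then A1 and A2 hold with
$L=\mu L_0$, $B=2\mu$ and $\gamma=0$.

\emph{Step 2: the iteration.} Fix $\mu$ by
\begin{equation}\label{mu}
\mu L_0=\smin\min\{1/4,\,1-c_1\}.
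\end{equation}
Then $\alpha_k=1$ is always accepted, so $t_k\in[1/\smax,1/\smin]$. Every step
has length at most $1/4$, and $5\mu t_k\leq1/4$. If $N_k=N_{k-1}$, the spectral
quotient is undefined or at most $L<\smin$, so $t_k=1$.

Let $\bar W,\bar P$ be the averages of $W_j,P_j$ over the current sample. For
$u\in[0,4R]$, the step in stage $j$ is $\mu t_k$ times the vector in the
following table, where $s=(v-D)/\ell$.
\begin{center}
\begin{tabular}{l|l|l|l}
\hline
Zone&Range of $v$&$u$-component&$v$-component\\ \hline
wait&$[A,D)$&$0$&$p$\\
search&$[D,E)$&$p\,b(s)(\tau-\bar W(u))$&$p\,(1-b'(s)\bar P(u)/\ell)$\\
climb&$[E,E+1)$&$b(v-E)\bar W'(u)$&$p+(\bar W(u)-\theta)b'(v-E)$\\
release&$[E+1,E+2)$&$b(v-E)\bar W'(u)$&$p+(\bar W(u)-\theta/2)b'(v-E)$\\
drop&$[E+2,E+3)$&$0$&$\bar p(v)+\iota\,b'(v-E-2)$\\ \hline
\end{tabular}
\end{center}

\emph{Step 3: a likely event.} Let $\bar Z_{i,r}$ be the mean of $Z_i$ over the
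first $r$ samples. We claim that, with probability at least $1-\delta$, the
following hold for every $j$:
\begin{enumerate}
\item[(E1)] $\bar Z_{i,m}\geq3\theta$ for some $i\in[R,2R)$;
\item[(E2)] $\bar Z_{i,r}\leq\theta/2$ for all $i\in[R,2R)$ and
$r\geq\Lambda M$.
\end{enumerate}
The mean of $m$ uniform signs takes each attainable value $z$ with probability
at least $e^{-mI(z)}/(m+1)$ \cite[Theorem 11.1.4]{CT}. Here $I(z)\leq z^2$ is
the relative entropy of $(\frac{1+z}2,\frac{1-z}2)$ with respect to
$(\frac12,\frac12)$. The least attainable $z\geq3\theta$ is at most
$3\theta+2/m$, so $mz^2\leq q/50+8$. By independence in $i$, (E1) fails with
probability at most
\[
\exp\Big(-\frac{e^{q/16-q/50-8}}{q^2+1}\Big)\leq e^{-q}.
\]
By \eqref{hoeff}, $\exp(r\theta\bar Z_{i,r}/2-r\theta^2/8)$ is a supermartingale
in $r$. Ville's inequality shows that (E2) fails with probability at most
$Re^{-\Lambda M\theta^2/8}=Re^{-q}$. Summing over $j$ proves the claim. From now
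on we assume (E1) and (E2).

\emph{Step 4: every stage is crossed.} We prove by induction on $j$ that
\begin{equation}\label{entry}
(u_k,v_k)\in[0,2R_j]\times[A_j,A_j+1]\quad\text{for some }
k\leq(3+2\smax/\mu)K_j^{3/4}.
\end{equation}
For $j=1$ take $k=0$. Assume \eqref{entry} for $j$, and follow the run from that
iterate.

\emph{Wait.} At most $M$ indices $k\leq K$ have $t_k\neq1$. Hence
$v_k-A=\mu p\,(k+O(K^{3/4}))$ for $k\leq K$, until the zone is left, and $u_k$
does not change. The search zone is thus entered at iteration
$S+T/2+O(K^{3/4})$. We show next that, inside the window, the search and the
climb take $O(K^{7/8})$ iterations. Since $T\geq K/(2\log^2K)$, both are then
completed within the window, where $t_k=1$ and $\bar W$ is a fixed function.

\emph{Search.} We have $|b'\bar P|/\ell\leq6R/\ell\leq1/2$, so each step
increases $v$ by an amount in $[\mu p/2,3\mu p/2]$. The zone is crossed in
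$O(\ell/p)=O(K^{7/8})$ steps. At least $\ell/(2\mu p)$ of them have
$s\in[1/2,3/2]$, and so $b(s)\geq1/2$.

Let $i\in[R,2R)$ be the least index with $\bar Z_{i,m}>\tau$, which exists by
(E1). On $[2i,2i+1]$ the function $\bar W$ increases, and it takes the values
$\theta$ and $\tau$ at points $u'<u''$. All sample means lie in
$m^{-1}\mathbb Z$, so the choice of $\tau$ gives
\[
\tau-\bar W\geq\frac1{2M}\ \text{ on }[0,u'],\qquad
\theta\leq\bar W\leq\tau\ \text{ on }[u',u''].
\]
The map that updates $u$ is nondecreasing on $[0,4R]$ and fixes $u''$. As
$u_k\leq2R\leq u'$ on entry, $u_k$ is nondecreasing and never exceeds $u''$. If
it were below $u'$ on exit, it would have increased by at least
\[
\frac\ell{2\mu p}\cdot\frac{\mu p}{4M}=\frac\ell{8M}>4R,
\]
which is impossible. Hence $\bar W(u_k)\geq\theta$ on exit.

\emph{Climb.} Here $u$ performs gradient ascent on $\bar W$ with steplengths at
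most $\mu\leq1/5$, and $\bar W'$ is $5$-Lipschitz. So the inequality
$\bar W(u_k)\geq\theta$ persists. Since $b'\geq0$ in this zone, each step
increases $v$ by at least $\mu p$, and the zone is crossed in $O(K^{3/4})$
steps. The release zone is therefore reached by iteration $K_j$.

\emph{Release and drop.} In the climb and release zones, the map that updates
$u$ is nondecreasing and fixes $0$ and $4R$. In the drop zone $u$ is constant.
Thus $u_k$ stays in $[0,4R_j]\subseteq[0,2R_{j+1}]$. In the release zone we have
$-5(v-E-1)\leq b'(v-E)\leq0$ and $\bar W\leq1$, so
\[
v_{k+1}-E-1\geq(1-5\mu t_k)(v_k-E-1)\geq0.
\]
In the drop zone $v$ increases. Hence the run cannot return to the climb zone.
For $k\geq K_{j+1}^{1/4}\geq K_j$, Lemma \ref{lem:scales}(a) and (E2) give
$\bar W\leq\theta/2$. From then on, each step in the last two zones increases
$v$ by at least $\mu p_{j+1}/\smax$. The level $A_{j+1}$ is thus reached by
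iteration $K_{j+1}^{1/4}+2\smax K_{j+1}^{3/4}/\mu+2$, with overshoot at most
$1/4$. This proves \eqref{entry} for $j+1$.

\emph{Step 5: conclusion.} Steps have length at most $1/4$, so for every $j$
some iterate satisfies $v_k-E_j-2\in[1/4,3/4]$. Near this iterate all components
coincide, so $g_k=\nabla f(x_k)$. If $\iota_j=1$, the last row of the table
gives $\|g_k\|\geq\mu\frac\pi2\sin\frac\pi4>\mu$. This happens for infinitely
many $j$.
\end{proof}

For $N_k=\lceil\log(k+2)\rceil$, the groups in Lemma \ref{lem:scales} have
bounded size and only finitely many scales are discarded. Hence
$\log\log K_j=O(j)$ and $\theta_j\to1/30$, and a positive fraction of the stages
have $\iota_j=1$. On the event of Step 3, $\sum_{k\leq K}\|g_k\|^2$ then grows
at least like $\log\log K$. So, for $\gamma=0$, the dependence on $K$ of the
first bound in Theorem \ref{thm:compl} is optimal.

\subsection{Comparison with Independent Samples}
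We now change Step 1 of Algorithm \ref{alg}: at each iteration we draw $N_k$ new
independent samples, and we form $y^{(1)}_{k-1}$ from them. This is the
non-nested variant SG\_I\_1 of \cite{BKM}, except that consecutive samples are
not forced to share an element. Theorem \ref{thm:main} is false for this method.

\begin{thm}\label{thm:fresh}
Let $N_k=O(k^a)$ with $0<a<1/2$, and let $\delta\in(0,1)$. There are a problem
in one variable satisfying A1--A2 with $\gamma=0$, and a point $x_0$, such that
the method with independent samples has $\limsup_k|f'(x_k)|>0$ with probability
at least $1-\delta$.
\end{thm}
\begin{proof}
Let $x_0=i_0\geq12$ be a large integer. Define $h$ by $h(i_0)=0$, by
$h'=-1/i_0$ on $(-\infty,i_0]$, and on each cell $[i,i+1)$, $i\geq i_0$, by
\[
h'(x)=\frac{4\sin^2\pi x-1}x-\iota_i\sin^2\pi x.
\]
Here $\iota_i=1$ if $h(i)\geq1$, and $\iota_i=0$ otherwise. The integral of the
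first term over the cell is at least $2/(i+1)-1/i\geq1/(2i)$. Hence $h\geq-1$,
and infinitely many $\iota_i$ equal $1$. For a uniform sign $Z$, take
\[
\varphi(x,Z)=\mu\big(2+h(x)+\pi^{-1}Z\cos\pi x\big).
\]
Its derivative is bounded by $\mu L_0$ and is $\mu L_0$-Lipschitz for an absolute
constant $L_0$. Choose $\mu$ by \eqref{mu}. Then A1--A2 hold, $t_k=1$ for all
$k$, and
\[
x_{k+1}=x_k-\mu h'(x_k)+\mu\bar Z_k\sin\pi x_k,
\]
where $\bar Z_k$ is the mean of $N_k$ new signs. Steps have length at most
$1/4$. The update map is increasing and moves every integer $i\geq i_0$ to the
right, so the iterates never return to an earlier cell.

Fix $r\in(2,1/a)$. If $i_0$ is large, then $N_k\leq\mu i/16$ whenever
$i\geq i_0$ and $k\leq i^r$. For such $i$ and $k$, let $V_i(x)=(x-i+1)^2$. On
the event $x_k\in[i,i+1)$,
\[
\E[V_i(x_{k+1})-V_i(x_k)\mid x_0,\dots,x_k]\geq
\frac\mu i+\mu\Big(\frac\mu{N_k}-\frac{16}i\Big)\sin^2\pi x_k\geq\frac\mu i.
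\]
Let $Y_i$ count the indices $k\leq i^r$ with $x_k\in[i,i+1)$. These indices are
consecutive, so the corresponding increments of $V_i$ sum to at most
$(9/4)^2-1<5$. Thus $\E Y_i\leq5i/\mu$. For $i_0$ large, Markov's inequality
gives $\sum_{i\geq i_0}Y_i/i^r<1$ with probability at least $1-\delta$.

On this event, for every $i\geq i_0$ some $k\leq i^r$ has $x_k\geq i+1$.
Otherwise, take the least $i$ for which this fails. Every $k\leq i^r$ is then
counted by one of $Y_{i_0},\dots,Y_i$, and
\[
i^r<\sum_{l\leq i}Y_l\leq i^r\sum_{l\leq i}Y_l/l^r<i^r,
\]
a contradiction. So the middle half of every cell contains an iterate. If
$\iota_i=1$, that iterate has $f'(x_k)\leq\mu(3/i-1/2)\leq-\mu/4$.
\end{proof}

\section{Conclusions}
We have replaced the error hypotheses in the global convergence theorem of
\cite{BKM} by an explicit condition on the sample sizes. For nested samples,
backtracking steps and problems satisfying A1--A2 in dimension at least two,
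condition \eqref{growth} is necessary and sufficient. Growth slightly faster
than logarithmic is therefore enough, with no bound on the iterates.

The results also separate the two kinds of sampling. With
$N_k=\lceil(k+1)^{1/3}\rceil$, for example, the nested method converges on every
problem in the class, while independent samples can fail. This agrees with the
ranking observed numerically in \cite{BKM}, although it concerns convergence and
not running time.

Uncapped Wolfe steps are covered only by Theorem \ref{thm:weighted}. We have not
determined the exact growth condition for such steps, for $n=1$, or for noise
that violates A2.

\begin{thebibliography}{99}
\bibitem{AJPT} F. Atenas, A. Jofr\'e, P. P\'erez-Aros, D. Torregrosa-Bel\'en.
A proximal subgradient method for nonconvex stochastic optimization under the
Kurdyka--\L ojasiewicz condition. arXiv:2608.05460, 2026.
\bibitem{BB} J. Barzilai, J. M. Borwein. Two-point step size gradient methods.
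\emph{IMA J. Numer. Anal.} 8:141--148, 1988.
\bibitem{SLiSeS} S. Bellavia, N. Kreji\'c, N. Krklec Jerinki\'c, M. Raydan.
SLiSeS: subsampled line search spectral gradient method for finite sums.
arXiv:2306.07379, 2023.
\bibitem{BKM} S. Bellavia, N. Krklec Jerinki\'c, G. Malaspina. Subsampled
nonmonotone spectral gradient methods. arXiv:1812.06822, 2018.
\bibitem{CT} T. M. Cover, J. A. Thomas. \emph{Elements of Information Theory},
2nd ed. Wiley, 2006.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{HdM} T. Homem-de-Mello. Variable-sample methods for stochastic
optimization. \emph{ACM Trans. Model. Comput. Simul.} 13:108--133, 2003.
\bibitem{KRT} N. Krklec Jerinki\'c, V. Ruggiero, I. Trombini. Spectral
stochastic gradient method with additional sampling for finite and infinite
sums. \emph{Comput. Optim. Appl.} 91:717--758, 2025.
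\bibitem{LF} D.-H. Li, M. Fukushima. A derivative-free line search and global
convergence of Broyden-like method for nonlinear equations.
\emph{Optim. Methods Softw.} 13:181--201, 2000.
\bibitem{Mairal} J. Mairal. Stochastic majorization-minimization algorithms for
large-scale optimization. \emph{NIPS}, 2013. arXiv:1306.4650.
\bibitem{MBPS} J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for
matrix factorization and sparse coding. \emph{J. Mach. Learn. Res.} 11:19--60,
2010.
\bibitem{WSX} Q. Wang, U. V. Shanbhag, Y. Xie. A Stochastic LineseArch Method
(SLAM) for minimizing expectation residuals: weakening boundedness of gradient.
arXiv:2610.37947, 2026.
\bibitem{Wardi} Y. Wardi. Stochastic algorithms with Armijo stepsizes for
minimization of functions. \emph{J. Optim. Theory Appl.} 64:399--417, 1990.
\bibitem{Whitney} H. Whitney. A function not constant on a connected set of
critical points. \emph{Duke Math. J.} 1:514--517, 1935.
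\end{thebibliography}
\end{document}
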